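\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Exact and Asymptotically Exact Feedback Controls \\ for Biogas Production}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of biogas production in the one-step chemostat. The initial concentrations are positive, with substrate below its input value, and the maximal dilution rate satisfies the usual controllability condition.
On a finite horizon, we show that there is a single extremal, hence a unique optimal control, and that it has at most three arcs: maximal dilution, batch, singular.
This holds for the Monod and Contois functions. For a class of substrate-dependent functions that contains the Haldane function, it holds if the initial biomass is not too large or if the dilution bound is somewhat larger.
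Without this last restriction, and for the same growth functions, we give an explicit feedback that does not depend on the horizon $T$ and whose loss is $O(Te^{-2\bar uT})$, where $\bar u$ is the best steady dilution rate. We compute the exact asymptotic constant, and we show that the loss of any other fixed control stays away from zero as $T\to\infty$.
An exponentially small loss can also be achieved for the general unimodal class of Haddon, Ram\'irez and Rapaport, whose bound grows linearly with $T$.
\end{abstract}

\section{Introduction}

In an anaerobic digester, microorganisms degrade an organic substrate and release biogas. The operator acts through the dilution rate, which brings in fresh substrate but also removes biomass. Away from steady state, and especially during start-up, one must therefore weigh present production against the growth of the population that will produce later.

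The problem of maximizing production over a given time interval goes back to Stamatelatou et al.\ \cite{S97}. For the one-step model, its difficulty is governed by the ratio $z_0=x_0/(s_{in}-s_0)$, where $x_0$, $s_0$ are the initial biomass and substrate concentrations and $s_{in}$ is the input concentration. Ghouali et al.\ \cite{GSH15} solved the case $z_0=1$, in which the dynamics are scalar. For general $z_0$, Haddon, Ram\'irez and Rapaport \cite{HRR19} (see also \cite{HRR20}) determined the best long-run average and studied the feedbacks that drive the substrate to a constant level as fast as possible. They bound the loss of these feedbacks over a horizon $T$ by $|1-z_0|$ times an auxiliary value function, which grows linearly with $T$.

The closest work on exact solutions is that of Haddon and Hermosilla \cite{HH19}. They construct bang--singular extremals indexed by the value of the Hamiltonian, select one through the Hamilton--Jacobi--Bellman equation and a fixed point condition, and compute it for Monod and Haldane functions. We use their parametrization and their fixed point condition. However, a bang--singular control is only available when the singular arc can be followed from the point where it is met. We shall see that, when the initial biomass is small, the optimal control need not be of this type.

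This article has two aims. Throughout, $0<s_0<s_{in}$, $x_0>0$, and the controllability condition of \cite{HRR19} holds.
\begin{itemize}
\item[-] We solve the finite horizon problem, including the case where the singular control would be negative. There is only one extremal, so the maximum principle is necessary and sufficient (Propositions \ref{prop:structure} and \ref{prop:unique}). This covers the Monod and Contois functions for every $z_0$ and $T$. For the Haldane function and the other functions of Assumption \ref{as:mu}, we need $z_0\leqslant 2$ or a larger maximal dilution rate (Assumption \ref{as:extra}).
\item[-] We replace the linear bound of \cite{HRR19} by an exponentially small one. For the general growth functions of \cite{HRR19}, we prove that some horizon-independent control achieves this (Proposition \ref{prop:general}). Under Assumption \ref{as:mu}, we show that this control is unique, we give it as an explicit feedback, and we find an exact equivalent of its loss (Proposition \ref{prop:sharp}).
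\end{itemize}
Several of our tools are classical. Switching ahead of an inadmissible part of a singular arc is known from fed-batch problems \cite{BC20}. Our integral switching rule is analogous to Arrow's rule for irreversible investment \cite{A68}, and one of our uniqueness arguments adapts Arrow's sufficiency theorem \cite{SS87}.

Section \ref{secprelim} sets out the model and the hypotheses. Section \ref{secfinite} treats the finite horizon and Section \ref{secinfinite} the controls that do not depend on the horizon. In Section \ref{secappli}, we specialize the results to the three usual growth functions.

\section{Preliminaries}
\label{secprelim}

With the yield coefficient scaled to 1, the model reads
\[
 \dot s=u(s_{in}-s)-\mu(s,x)x,\qquad \dot x=\big(\mu(s,x)-u\big)x .
\]
We fix an initial condition in the invariant set $(0,s_{in})\times(0,\infty)$. Controls are measurable, take values in $[0,u_{\max}]$, and are identified when they agree almost everywhere. We set
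\[
 J_T(u)=\int_0^T\mu(s,x)x\,dt,\qquad V_T=\sup_u J_T(u),
\]
and call $V_T-J_T(u)$ the \emph{loss} of $u$. The supremum is attained by Filippov's theorem \cite{V00}, since the problem is affine in $u$.

\begin{assumption}\label{as:mu}
The growth function is of one of the following types.
\begin{itemize}
\item[(S)] $\mu=\mu(s)$ is $C^3$ on $[0,s_{in}]$, vanishes at $0$, is positive elsewhere, and $\mu''\leqslant0$ wherever $\mu'>0$. Moreover $\theta=1/\mu$ satisfies $\theta''>0$ and $\theta'''\leqslant0$ on $(0,s_{in}]$.
\item[(C)] $\mu$ is a Contois function: $1/\mu(s,x)=a+bx/s$ with $a,b>0$.
\end{itemize}
\end{assumption}

The Monod and Haldane functions are of type (S), see Section \ref{secappli}. Let $\hat\mu=\max_{[0,s_{in}]}\mu$ in case (S) and $\hat\mu=1/a$ in case (C). The controllability condition of \cite{HRR19} then takes the following form.

\begin{assumption}\label{as:umax}
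$u_{\max}>\hat\mu\max(1,z_0)$.
\end{assumption}

These two assumptions are in force everywhere except in Section \ref{secgeneral}. The next one is used only where it is mentioned.

\begin{assumption}\label{as:extra}
At least one of the following holds: $\mu$ is a Monod or a Contois function; $z_0\leqslant2$; $u_{\max}>\hat\mu(3z_0-1)/2$.
\end{assumption}

\subsection{Reduction of the Dynamics}

We work with
\[
 y=s_{in}-s,\qquad z=x/y,\qquad m(y,z)=z\mu(s,zy),\qquad \kappa=1/m,\qquad r=ym .
\]
Thus $r=\mu x$ is the biogas flow rate, and
\begin{equation}\label{eq:dyn}
 \dot y=y(m-u),\qquad \dot z=m(1-z).
\end{equation}
We use $q(t)=\int_0^t m$ as a new clock. Whatever the control, $z=z(q)=1+(z_0-1)e^{-q}$, and
\begin{equation}\label{eq:clock}
 \frac{dy}{dq}=y(1-u\kappa),\qquad T=\int_0^{q(T)}\kappa\,dq,\qquad J_T=\int_0^{q(T)}y\,dq .
\end{equation}
The function $q\mapsto y$ will be called the \emph{path} of the trajectory. It determines the control. From now on, $z$ always lies between $z_0$ and $1$.

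By Assumption \ref{as:umax}, $\sup m<u_{\max}$. The path $y_-$ of the control $u_{\max}$ is therefore defined on $[0,\infty)$ and decreases to $0$. For every path, $ye^{-q}$ is non increasing and, by scalar comparison,
\[
 y_-(q)\leqslant y(q)\leqslant y_+(q):=y_0e^q .
\]

We have $\kappa=\theta(s)/z$ in case (S) and $\kappa=a/z+by/s$ in case (C). In both cases $\kappa_{yy}>0$, $\kappa_z<0$, and $\kappa$ and $\kappa_y$ tend to $+\infty$ as $y\to s_{in}$. Since $r_y=(\kappa-y\kappa_y)/\kappa^2$ and the numerator is decreasing, $r(\cdot,z)$ has a unique maximizer $\bar y(z)$, and
\begin{equation}\label{eq:eta}
 r\kappa_y-1\ \text{ has the sign of }\ y-\bar y(z).
\end{equation}
The maximum $\rho(z)$ is a $C^1$ function with $\rho'(z)=r_z(\bar y(z),z)>0$. We write
\[
 \bar y=\bar y(1),\qquad \bar s=s_{in}-\bar y,\qquad \bar\phi=\rho(1),\qquad \bar u=\bar\phi/\bar y
\]
for the best steady state, its production and its dilution rate. Note that $\bar\phi\,\kappa_y(\bar y,1)=1$. In case (S), $\bar y(z)=\bar y$ and $\rho(z)=\bar\phi z$.

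\subsection{Singular Curves}

For $h>0$, let $\Sigma_h=\{h\kappa_y=1\}$. We denote by $\gamma_h(z)$ the solution $y\in(0,s_{in})$ of $h\kappa_y(y,z)=1$, with $\gamma_h(z)=0$ if there is none. Then $h\kappa_y-1$ has the sign of $y-\gamma_h(z)$, and $\gamma_h$ is non increasing in $h$. Along any trajectory,
\begin{equation}\label{eq:us}
 \frac{d}{dt}\kappa_y=y\kappa_{yy}(u_s-u),\qquad\text{where}\quad u_s(y,z)=m\Big(1+\frac{(1-z)\kappa_{yz}}{y\kappa_{yy}}\Big).
\end{equation}
Hence $u_s$ is the control that keeps the state on $\Sigma_h$. The following lemma compares it with the control bounds.

\begin{lemma}\label{lem:us}
Let $k>0$ and $(y,z)\in\Sigma_k$.
\begin{itemize}
\item[(i)] In case (C), $u_s=m\in(0,u_{\max})$.
\item[(ii)] In case (S) with $z\leqslant1$, $u_s<u_{\max}$. If $u_s(y,z)\geqslant0$, then $u_s>0$ at all points of $\Sigma_k$ with a larger $z$.
\item[(iii)] In case (S) with $z\geqslant1$, $u_s\geqslant m$. If $k\leqslant\bar\phi z$, and if Assumption \ref{as:extra} holds or $k\leqslant3\bar\phi/2$, then $u_s<u_{\max}$.
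\end{itemize}
\end{lemma}

\begin{proof}
In case (C), $\kappa_{yz}=0$. In case (S), $\Sigma_k$ is given by $z=-k\theta'(s)$, and on this curve
\begin{equation}\label{eq:usS}
 u_s=m\Big(1-\frac{1-z}{ky\theta''}\Big)=z\mu\Big(1+\Big(1-\frac1z\Big)A\Big),\qquad A=\frac{-\theta'}{y\theta''}>0 .
\end{equation}
When $z$ increases along $\Sigma_k$, $s$ decreases, so that $y\theta''$ increases. This proves (ii) and the first claim of (iii).

Now let $z\geqslant1$ and $k\leqslant\bar\phi z$. Then $-\theta'(s)\geqslant1/\bar\phi=-\theta'(\bar s)$, so $s\leqslant\bar s$, and $\eta:=r\kappa_y=y\mu'/\mu\geqslant1$ by \eqref{eq:eta}. From $\mu''\leqslant0$ we get $\theta''\geqslant2\mu'^2/\mu^3$, hence $A\leqslant1/(2\eta)\leqslant1/2$. Thus $u_s\leqslant\hat\mu(3z_0-1)/2$, which settles the third alternative of Assumption \ref{as:extra}. In the remaining cases we show that $u_s\leqslant z\hat\mu$, which suffices by Assumption \ref{as:umax}.

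For the Monod function $\mu=\mu_{\max}s/(K_s+s)$, we have $A=s/(2y)$, and $\eta\geqslant1$ forces $2s\leqslant s_{in}$. Moreover
\[
 \mu A\leqslant\frac{s\mu'(s)}2\leqslant\frac{\mu_{\max}K_ss}{(K_s+s)(K_s+2s)}=\mu(2s)-\mu(s),
\]
so that $u_s\leqslant z\mu(2s)\leqslant z\hat\mu$.

In general, Taylor's formula and $\theta'''\leqslant0$ give $\theta(s+Ay)\leqslant\theta(s)(1-\eta A/2)$, whence $\hat\mu\geqslant\mu(s)(1+\eta A/2)$. It is therefore enough that $1/z+\eta/2\geqslant1$. This is clear if $z\leqslant2$. If $k\leqslant3\bar\phi/2$, we use $\bar\phi=\bar y^2\mu'(\bar s)\leqslant y^2\mu'(s)$ to obtain $z=k\mu'/\mu^2\leqslant3\eta^2/2$. Then
\[
 \frac1z+\frac\eta2\geqslant\frac2{3\eta^2}+\frac\eta4+\frac\eta4\geqslant\frac{3}{24^{1/3}}>1.\qedhere
\]
\end{proof}

\section{Finite Horizon and Optimal Controls}
\label{secfinite}

We fix $T>0$ and apply the maximum principle \cite{V00} in the coordinates $(\ln y,q)$. As the final state is free, the Hamiltonian is $m(y+p_1+p_2)-up_1$, with $p_1(T)=p_2(T)=0$. It has a constant value $h$. Setting $\Lambda=-p_1$ and $k=m(y+p_1+p_2)$, we find
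\begin{equation}\label{eq:pmp}
\begin{gathered}
 \dot\Lambda=r(1-k\kappa_y),\qquad k=h-u_{\max}\max(\Lambda,0),\qquad \Lambda(T)=0,\qquad h=r(T),\\
 u=u_{\max}\ \text{ where }\Lambda>0,\qquad u=0\ \text{ where }\Lambda<0 .
\end{gathered}
\end{equation}
We call \emph{extremal} any trajectory for which \eqref{eq:pmp} has a solution $\Lambda$, which is then $C^1$. An extremal is \emph{regular} if Assumption \ref{as:extra} holds or if $h\leqslant3\bar\phi/2$.

\subsection{Structure of the Extremals}

\begin{defn}\label{def:h}
A trajectory on $[0,T]$ is an \emph{$h$-trajectory} if there are $0\leqslant t_1\leqslant t_2\leqslant T$ such that
\begin{itemize}
\item[-] on $[0,t_1)$, $u=u_{\max}$ and $h\kappa_y>1$;
\item[-] on $[t_1,t_2]$, $u=0$ and $\Lambda(t):=\int_t^{t_2}r(h\kappa_y-1)\leqslant0$, with $\Lambda(t_1)=0$ if $t_1>0$;
\item[-] on $(t_2,T]$, $u=u_s$ and $h\kappa_y=1$.
\end{itemize}
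We call these pieces the \emph{feeding}, \emph{batch} and \emph{singular} arcs.
\end{defn}

\begin{proposition}\label{prop:structure}
Every regular extremal is an $h$-trajectory with $h=r(T)$. In case (C), and in case (S) with $z_0\geqslant1$, it does not have both a feeding and a batch arc, and $h\kappa_y<1$ inside its batch arc. Conversely, every $h$-trajectory with $h=r(T)$ is an extremal.
\end{proposition}

\begin{proof}
Whenever $k=0$ we have $\dot k=-u_{\max}r<0$. Since $k(T)=h>0$, it follows that $0<k\leqslant h$. In case (S) with $z_0\geqslant1$, we also have $h\leqslant\bar\phi z(T)\leqslant\bar\phi z(t)$. Put $n=k\kappa_y$. By Lemma \ref{lem:us}, $u_s<u_{\max}$ whenever $n=1$. At a time where $n=1$ and $\Lambda\neq0$, we have $\dot k=0$, so \eqref{eq:us} shows that $\dot n$ has the sign of $u_s-u$.

Consider a connected component of $\{\Lambda>0\}$. If $n\leqslant1$ at one of its points, then $n<1$ on the rest of the component, and $\Lambda$ cannot return to $0$. Hence $n>1$ and $\Lambda$ decreases on the component, which must be of the form $[0,t_1)$. There $h\kappa_y\geqslant n>1$. We set $t_1=0$ if $\Lambda$ is never positive. On $[t_1,T]$ we have $\Lambda\leqslant0$ and $k=h$.

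In case (C), and in case (S) with $z_0\geqslant1$, $u_s$ is positive on $\Sigma_h$. The same argument then shows that $n<1$ on $\{\Lambda<0\}$, and that this set is empty or of the form $[0,t_2)$.

In case (S) with $z_0<1$, suppose that $\{\Lambda<0\}$ has a component $(t',t'')$ with $t'>t_1$. Then $t'$ is a local maximum of $\Lambda$, so $n(t')=1$. Moreover $u_s\geqslant0$ at $t'$, since otherwise $\Lambda$ would become positive. At a minimum point of $\Lambda$ in $(t',t'')$, we have $n=1$ and $\dot n\leqslant0$, so $u_s\leqslant0$. As $z$ is increasing, this contradicts Lemma \ref{lem:us}(ii).

In all cases, there is thus $t_2\geqslant t_1$ such that $\Lambda<0$ on $(t_1,t_2)$ and $\Lambda=0$ on $[t_2,T]$. On $(t_2,T]$ we get $h\kappa_y=1$, and $u=u_s$ by \eqref{eq:us}.

For the converse, extend the function $\Lambda$ of Definition \ref{def:h} by $0$ on $[t_2,T]$. If $t_1>0$, extend it to $[0,t_1]$ by solving $\dot\Lambda=r(1-h\kappa_y)+u_{\max}r\kappa_y\Lambda$ backwards from $\Lambda(t_1)=0$. The forcing term is negative, so $\Lambda>0$ on $[0,t_1)$ and \eqref{eq:pmp} holds.
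\end{proof}

\subsection{Uniqueness and Optimality}

We can now solve the finite horizon problem.

\begin{proposition}\label{prop:unique}
For each $T>0$, there is at most one regular extremal. Consequently, under Assumptions \ref{as:mu}, \ref{as:umax} and \ref{as:extra}, the optimal control is unique, and a control is optimal if and only if it generates an $h$-trajectory with $h=r(T)$.
\end{proposition}

\begin{proof}
The second statement follows from the first, the existence of an optimal control and Proposition \ref{prop:structure}. Suppose that there are two distinct regular extremals.

\medskip
\emph{Case (C), and case (S) with $z_0\geqslant1$.}
Denote their paths by $y_i:[0,Q_i]\to(0,s_{in})$, their final values by $Y_i=y_i(Q_i)$ and their constants by $h_1\geqslant h_2$. By Proposition \ref{prop:structure}, $y_i(q)$ is the median of $y_-(q)$, $\gamma_{h_i}(z(q))$ and $y_+(q)$. Hence $y_1\leqslant y_2$ on the common interval. As the extremals are distinct and have the same duration, the inequality is strict somewhere, and $h_1>h_2$.

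Let $q_0$ be any point where $y_1<y_2$. Then $y_1(q_0)<y_+(q_0)$, so the first extremal has no batch arc after $q_0$. On $[q_0,Q_1]$ we therefore have $h_1\kappa_y\geqslant1$, and $y_1$ is non increasing because $u_s\geqslant m$. Likewise, the second extremal has no feeding arc after $q_0$, and satisfies $h_2\kappa_y\leqslant1$ there. By convexity, $\kappa(y_1,z)<\kappa(y_2,z)$ at $q_0$. The equality of the durations then gives $Q_1>Q_2$, while \eqref{eq:eta} and $h=r(T)$ give
\begin{equation}\label{eq:ends}
 Y_1\geqslant\bar y(z(Q_1)),\qquad Y_2\leqslant\bar y(z(Q_2)).
\end{equation}

In case (S), we obtain $\bar y\leqslant Y_1\leqslant y_1(Q_2)\leqslant Y_2\leqslant\bar y$. Thus $h_1=\bar\phi z(Q_1)\leqslant\bar\phi z(Q_2)=h_2$, a contradiction.

In case (C), $y_2$ is non decreasing after $q_0$, so $Y_1\leqslant y_1<y_2\leqslant Y_2$ wherever the paths differ. Write $\kappa=a/z+\beta(y)$ with $\beta=by/s$. The equality of the durations yields
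\[
 (Q_1-Q_2)\beta(Y_1)<\int_{Q_2}^{Q_1}\kappa(y_1,z)\,dq=\int_0^{Q_2}\big(\beta(y_2)-\beta(y_1)\big)dq\leqslant Q_2\big(\beta(Y_2)-\beta(Y_1)\big).
\]
Since $y\kappa_y=\beta+\beta^2/b$, we have $\beta(\bar y(z))=\sqrt{ab/z}$. Also $z(q)/q$ is decreasing, because $z$ is positive and either non increasing or concave. With \eqref{eq:ends},
\[
 \frac{Q_1}{Q_2}<\frac{\beta(Y_2)}{\beta(Y_1)}\leqslant\sqrt{\frac{z(Q_1)}{z(Q_2)}}\leqslant\sqrt{\frac{Q_1}{Q_2}},
\]
which contradicts $Q_1>Q_2$.

\medskip
\emph{Case (S) with $z_0<1$.}
We mark one of the extremals with a star, and $h,\Lambda,n,t_1$ refer to it. We show that it produces strictly more than the other one. By symmetry, this is absurd.

Let $(y_m,s_{in})$ be the interval of values of $y$ where $\mu'>0$. Feeding and singular arcs lie in $\{y>y_m\}$, and $y$ increases on batch arcs. If $y_0\leqslant y_m$, both extremals therefore use $u=0$ until the time $t_0$ at which $y=y_m$, and $t_0<T$ as they are distinct. Otherwise we put $t_0=0$. In both situations they agree up to $t_0$ and satisfy $y\geqslant y_m$ afterwards. Note that $t_1>0$ implies $t_0=0$.

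Let $t_*=\max(t_0,t_1)$. On $[t_*,T]$ we define
\[
 \alpha=1-\Lambda/x^*\geqslant1,\qquad p=h\kappa^*-\alpha y^*,\qquad \Phi_t(y)=\mu(s_{in}-y)\big(\alpha(t)y+p(t)\big).
\]
Then $\alpha(T)=1$, $p(T)=0$, $\Phi_t(y^*)=h/z^*$ and $\Phi_t'(y^*)=\mu^*(\alpha-n)$. We also put
\[
 \omega=\Phi_t(y^*)-y^*\Phi_t'(y^*)=\mu^*(p+ny^*).
\]
On this interval either $u^*=0$ or $\alpha=n=1$. Differentiating with \eqref{eq:dyn} and \eqref{eq:pmp}, we get
\begin{align*}
 \dot\alpha&=-\mu^*(1-n)+(1-\alpha)\mu^*=-\Phi_t'(y^*),\\
 \dot p&=(n-\alpha)y^*z^*\mu^*-h(1-z^*)/z^*-\dot\alpha y^*=-(1-z^*)\,\omega .
\end{align*}
Since $n\geqslant0$ and $p(T)=0$, the last equation implies $p\geqslant0$, and so $\omega\geqslant0$. It follows that $\Phi_t''=\mu''(\alpha y+p)-2\alpha\mu'<0$ on $(y_m,s_{in})$. The concavity of $\Phi_t$, and then that of $z(\cdot)$, give
\[
 z\Phi_t(y)-z^*\Phi_t(y^*)\leqslant\Phi_t'(y^*)(x-x^*)+\omega(z-z^*)\leqslant-\dot\alpha(x-x^*)-\dot p(q-q^*),
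\]
with a strict inequality where $y\neq y^*$. Now $z\Phi_t(y)=\alpha r+pm$ and $\dot x=r-ux$. Hence $N=(\alpha-1)(x-x^*)+p(q-q^*)$ satisfies
\[
 r-r^*+\dot N\leqslant-(\alpha-1)ux\leqslant0,\qquad N(T)=0,
\]
and $\int_{t_*}^T(r-r^*)\,dt\leqslant N(t_*)$. If $t_1=0$, then $N(t_*)=0$ and $J_T(u)\leqslant J_T(u^*)$.

If $t_1>0$, then $\alpha(t_1)=1$ and $N(t_1)=p(t_1)\int_0^{t_1}(m-m^*)\,dt$, so that
\[
 J_T(u)-J_T(u^*)\leqslant\int_0^{t_1}\big(z\Phi_{t_1}(y)-z^*\Phi_{t_1}(y^*)\big)dt .
\]
On the feeding arc the starred path is $y_-$, and $\kappa_y>0$ along it. By \eqref{eq:clock} and the convexity of $\kappa$, no trajectory reaches a given $q\leqslant q^*(t_1)$ earlier. For $t\leqslant t_1$ we thus have $q(t)\leqslant q^*(t)$, whence $z(t)\leqslant z^*(t)$ and
\[
 y(t)\geqslant y_-(q(t))\geqslant y^*(t)\geqslant y^*(t_1).
\]
As $n(t_1)\geqslant1$, the positive and strictly concave function $\Phi_{t_1}$ is decreasing on $[y^*(t_1),s_{in})$. The last integrand is therefore non positive, and negative where $y\neq y^*$.

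We conclude that $J_T(u)<J_T(u^*)$ unless $y(t)=y^*(t)$ for all $t$. By \eqref{eq:dyn}, the latter would give $z=z^*$ and $u=u^*$.
\end{proof}

\subsection{Feedback Form}

The switching times can be computed from $h$ and the state. Along the batch trajectory issued from $(y,z)$, the difference $x-y$ is constant. This leads us to define
\[
 I(v)=\int_y^v\Big[1-h\kappa_y\Big(w,1+\frac{(z-1)y}{w}\Big)\Big]dw,\qquad v\in[y,s_{in}).
\]
The integrand is negative near $s_{in}$, so $I$ has a largest maximizer $v_h(y,z)$.

\begin{defn}
For $h>0$, we define the feedback
\[
\Psi_h(y,z)=\left|\begin{array}{ll}
0 & \mbox{if } v_h(y,z)>y,\\
u_s(y,z)\quad & \mbox{if } v_h(y,z)=y \mbox{ and } h\kappa_y=1,\\
u_{\max} & \mbox{if } v_h(y,z)=y \mbox{ and } h\kappa_y>1,
\end{array}\right.
\]
and denote by $R_h$ the third region. The \emph{closed-loop trajectory} uses $u_{\max}$ until the first time $t_1$ at which the state is outside $R_h$. It then uses $0$ until the time $t_2$ at which $y=v_h(y(t_1),z(t_1))$, and $u_s$ afterwards.
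\end{defn}

The region $R_h$ is open. Indeed, it is the set where $I(v)/(v-y)$, extended by continuity at $v=y$, is negative, and only a compact range of $v$ matters.

\begin{lemma}\label{lem:feedback}
An admissible trajectory on $[0,T]$ is an $h$-trajectory with $t_2<T$ if and only if it is the closed-loop trajectory of $\Psi_h$ with $t_2<T$. For $h=\bar\phi$, the closed-loop trajectory has $t_2<\infty$, is admissible on $[0,\infty)$ and converges to $(\bar y,1)$.
\end{lemma}

\begin{proof}
Take a closed-loop trajectory, and compute $I$ from its state at $t_1$. On $[t_1,t_2]$, $\Lambda(t)=I(y(t))-\max I\leqslant0$. If $t_1>0$, then $\max I=0$ by continuity, so $\Lambda(t_1)=0$. At $t_2$ we have $h\kappa_y=1$, by maximality if $t_2>t_1$, and because the state is outside $R_h$ otherwise. By \eqref{eq:us} this equality persists, so we have an $h$-trajectory. Moreover $u_s\geqslant0$ at $t_2$, since otherwise $I$ would increase beyond $y(t_2)$.

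For $h=\bar\phi$, the time $t_1$ is finite because $(y_-,z)\to(0,1)$ and $\bar\phi\kappa_y(0,1)<1$. Hence $t_2$ is finite. After $t_2$, the point $(\gamma_{\bar\phi}(z),z)$ moves monotonically to $(\bar y,1)$, and $0\leqslant u_s<u_{\max}$ by Lemma \ref{lem:us}.

Conversely, take an $h$-trajectory with $t_2<T$, and start a batch trajectory from its state at a time in $[t_2,T)$. The batch path initially lies on or above the singular path, so $h\kappa_y\geqslant1$ there. At any later point of $\Sigma_h$, $u_s>0$ by Lemma \ref{lem:us}, so $h\kappa_y$ has a positive derivative. Therefore $h\kappa_y>1$ on the whole batch trajectory after its starting point. Together with $\Lambda\leqslant0$, this shows that $v_h=y$ on $[t_2,T)$ and $v_h=y(t_2)$ on $[t_1,t_2]$. In particular, the state at $t_1$ is outside $R_h$.

It remains to see that the feeding arc lies in $R_h$. Let $q<q(t_1)$ and $D=y_-(q)e^{-q}$. From this point,
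\[
 I(De^{q'})=D\int_q^{q'}e^\sigma\big[1-h\kappa_y(De^\sigma,z(\sigma))\big]d\sigma .
\]
For $\sigma<q(t_1)$ the bracket is negative, as $De^\sigma\geqslant y_-(\sigma)$. For $\sigma\geqslant q(t_1)$ it is at most the bracket for the batch path issued at $t_1$. The integrals of the latter from $q(t_1)$ are non positive, since $\max I=-\Lambda(t_1)=0$ at that point. Hence $I(De^{q'})<0$ for $q'>q$, as required.
\end{proof}

\begin{remark}
Under Assumption \ref{as:extra}, consider the values of $h$ whose closed-loop trajectory is admissible on $[0,T]$ with $t_2<T$. At most one of them solves the scalar equation $r(T)=h$, and then $\Psi_h$ is optimal. If none does, the optimal control is $u_{\max}$ followed by $0$, one of these arcs being possibly empty. Its switching time is determined by Definition \ref{def:h} with $t_2=T$ and $h=r(T)$.
\end{remark}

\section{Long Horizons and Horizon-independent Controls}
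\label{secinfinite}

We now look for a single control on $[0,\infty)$ whose loss is small for all large $T$. Assumption \ref{as:extra} is not needed in this section.

\subsection{Exponential Estimate for General Growth Functions}
\label{secgeneral}

We begin with the setting of \cite{HRR19}, in which \eqref{eq:dyn} and \eqref{eq:clock} remain valid.

\begin{proposition}\label{prop:general}
Instead of Assumptions \ref{as:mu} and \ref{as:umax}, suppose that
\begin{itemize}
\item[-] $\mu$ is locally Lipschitz on $[0,s_{in}]\times(0,\infty)$, zero for $s=0$ and positive for $s>0$;
\item[-] $\mu$ is non increasing and $\mu x$ is non decreasing in $x$, and $\sup m<u_{\max}$;
\item[-] $r(\cdot,1)$ increases up to its maximum $\bar\phi$, attained at $\bar y$, and then decreases.
\end{itemize}
Then there are a control $u^\flat$ on $[0,\infty)$ and $C,\lambda>0$ such that $V_T-J_T(u^\flat)\leqslant Ce^{-\lambda T}$ for all $T>0$.
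\end{proposition}

\begin{proof}
Along a trajectory, put $f=\bar\phi-r(y,1)\geqslant0$ and $\varepsilon=s_{in}|\ln z|$. By the monotonicity hypotheses, $r(y,1)$ lies between $r$ and $r/z$. Thus $|r-r(y,1)|\leqslant y|\dot z|/z\leqslant-\dot\varepsilon$, and for $t\leqslant t'$,
\begin{equation}\label{eq:frame}
 \Big|J_{t'}-J_t-\bar\phi(t'-t)+\int_t^{t'}f\Big|\leqslant\varepsilon(t)-\varepsilon(t').
\end{equation}
Hence $E_t(u)=J_t(u)-\bar\phi t+\varepsilon(t)$ is non increasing in $t$. It is weak-$*$ continuous in $u$, so $\inf_tE_t$ is upper semi-continuous and attains its maximum $B$ at some control $u^\flat$. Steering $y$ to $\bar y$ and keeping it there shows that $B$ is finite.

Below, $C$ denotes various constants independent of $T$. Both $u^\flat$ and an optimal control for the horizon $T$ satisfy $J_T\geqslant\bar\phi T+B-\varepsilon(0)$. For these controls, \eqref{eq:frame} gives $\int_0^Tf\leqslant C$, and then $J_t\geqslant\bar\phi t-C$ on $[0,T]$. As $q(t)\geqslant J_t/s_{in}$, we obtain $\varepsilon(t)\leqslant Ce^{-\bar\phi t/s_{in}}$ on $[0,T]$. In particular,
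\begin{equation}\label{eq:lower}
 J_T(u^\flat)\geqslant\bar\phi T+B-Ce^{-\bar\phi T/s_{in}} .
\end{equation}

Consider now the optimal trajectory, and let $F(t)=\int_t^Tf$. The set $\mathcal A$ of times in $[T/2,T]$ where $f\leqslant\bar\phi/2$ has measure at least $T/2-C$. At such times, $y$ lies in a fixed compact subinterval of $(0,s_{in})$. One of the controls $0$ and $u_{\max}$ then brings $y$ to $\bar y$ within a fixed time $C_1$, without increasing $f$, and $y$ can be kept at $\bar y$ afterwards. Applying \eqref{eq:frame} to this new control and then to the optimal one, we get for $t\in\mathcal A$
\[
 B\geqslant J_t-\bar\phi t-C_1f(t)-\varepsilon(t)\geqslant V_T-\bar\phi T+F(t)-C_1f(t)-2\varepsilon(T/2).
\]
With $d=V_T-\bar\phi T-B-2\varepsilon(T/2)$, this reads $-C_1\dot F\geqslant F+d$ on $\mathcal A$. If $d>0$, integrating the derivative of the non increasing function $\ln(F+d)$ yields
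\[
 d\,\big(e^{|\mathcal A|/C_1}-1\big)\leqslant F(T/2)\leqslant C .
\]
So $V_T\leqslant\bar\phi T+B+Ce^{-\lambda T}$ for some $\lambda>0$ and all large $T$. We conclude with \eqref{eq:lower}, enlarging $C$ to cover bounded horizons.
\end{proof}

\subsection{The Best Feedback and its Exact Loss}

We return to Assumptions \ref{as:mu} and \ref{as:umax}. We first show that $h$-trajectories maximize the integral of $L_h(y)=y-h\kappa(y,z(q))$. From here on we omit the argument $z(q)$.

\begin{lemma}\label{lem:vi}
Let $y^*$ be the path of an $h$-trajectory and $y$ any path, both defined on $[0,Q]$, where $Q\geqslant q^*(t_2)$. Then
\begin{equation}\label{eq:vi}
 \int_0^Q\big(1-h\kappa_y(y^*)\big)(y-y^*)\,dq\leqslant0,
\end{equation}
and consequently
\begin{equation}\label{eq:gap}
 \int_0^Q\big(L_h(y^*)-L_h(y)\big)dq\geqslant h\int_0^Q\big(\kappa(y)-\kappa(y^*)-\kappa_y(y^*)(y-y^*)\big)dq\geqslant0 .
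\end{equation}
\end{lemma}

\begin{proof}
The integrand of \eqref{eq:vi} vanishes on the singular arc. It is non positive on the feeding arc, where $y^*=y_-$. On the batch arc it equals $(y/y^*-1)\,d\Lambda/dq$. We integrate by parts. The boundary terms vanish, since $\Lambda(t_2)=0$ and either $\Lambda(t_1)=0$ or $t_1=0$. There remains $-\int\Lambda\,d(y/y^*)$, which is non positive because $\Lambda\leqslant0$ and $y/y^*$ is non increasing.
\end{proof}

Let $u^\infty$ and $y^\infty$ be the control and the path of the closed-loop trajectory of $\Psi_{\bar\phi}$. For large $q$ we have $y^\infty=\gamma_{\bar\phi}(z(q))=\bar y+O(e^{-q})$. Hence the following integrals converge:
\[
 B=\int_0^\infty L_{\bar\phi}(y^\infty)\,dq,\qquad \tau=\int_0^\infty\Big(\kappa(y^\infty)-\frac1{\bar u}\Big)dq .
\]

\begin{proposition}\label{prop:sharp}
Under Assumptions \ref{as:mu} and \ref{as:umax}, the following statements hold.
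\begin{itemize}
\item[(i)] For all large $T$, the optimal control is unique. It is given by a feedback $\Psi_{h_T}$, with $t_2<T$ and $h_T\to\bar\phi$.
\item[(ii)] As $T\to\infty$, $V_T-\bar\phi T\to B$ and
\[
 V_T-J_T(u^\infty)=\frac{\bar u\,\rho'(1)^2\,e^{2\bar u\tau}}{2\bar\phi^3\,\kappa_{yy}(\bar y,1)}\,(1-z_0)^2\;Te^{-2\bar uT}\,\big(1+o(1)\big).
\]
\item[(iii)] Every other control $u$ on $[0,\infty)$ satisfies $\liminf_{T\to\infty}\big(V_T-J_T(u)\big)>0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $y^T:[0,Q]\to(0,s_{in})$ be an optimal path, with constant $h$. Since $s_{in}Q\geqslant V_T\geqslant J_T(u^\infty)$, we have $Q\to\infty$ and $h\leqslant\rho(z(Q))=\bar\phi+o(1)$, uniformly over optimal paths. For large $T$, all optimal trajectories are thus regular extremals, and Proposition \ref{prop:unique} gives uniqueness.

Choose $q^\sharp$ such that $\bar\phi\kappa_y(y_-(q^\sharp),z(q^\sharp))<1$. For large $T$, the feeding arcs of $y^T$ and $y^\infty$ end before $q^\sharp$. Their batch arcs then end before $\hat q=q^\sharp+\ln(s_{in}/y_-(q^\sharp))$. So $t_2<T$ for large $T$, and Lemma \ref{lem:feedback} applies. At the final time $r\kappa_y=h\kappa_y=1$, whence $h=\rho(z(Q))\to\bar\phi$ by \eqref{eq:eta}.

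(ii) Write $L=L_{\bar\phi}$, and let $Q'$ be the value of $q$ reached by $u^\infty$ at time $T$. By \eqref{eq:clock},
\[
 J_T(u^\infty)-\bar\phi T=\int_0^{Q'}L(y^\infty)\,dq\to B,\qquad Q'=\bar u(T-\tau)+o(1),
\]
and
\begin{equation}\label{eq:split}
 V_T-J_T(u^\infty)=\int_0^Q\big(L(y^T)-L(y^\infty)\big)dq+\int_{Q'}^QL(y^\infty)\,dq .
\end{equation}
If $z_0=1$, then $h=\bar\phi$ and the loss is zero for large $T$. Otherwise
\[
 \delta:=h-\bar\phi\sim\rho'(1)(z_0-1)e^{-Q}.
\]
Put $\Delta=y^T-y^\infty$ and $c_0=1/(\bar\phi^3\kappa_{yy}(\bar y,1))$. Both paths remain in a compact subinterval of $(0,s_{in})$ that does not depend on large $T$. Indeed, they are bounded above by $y_0$ or by a value taken on their singular arcs. They are bounded below by $y_-$, and $\gamma_h(z)\to\bar y$ as $(h,z)\to(\bar\phi,1)$.

On $[0,\hat q]$, we apply \eqref{eq:vi} to each path and add the results:
\[
 \int_0^{\hat q}\big(h\kappa_y(y^T)-\bar\phi\kappa_y(y^\infty)\big)\Delta\,dq\leqslant0 .
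\]
Since $\kappa_{yy}$ has a positive lower bound, $\|\Delta\|_{L^2(0,\hat q)}=O(\delta)$. Using \eqref{eq:gap} for each path, we deduce
\[
 0\geqslant\int_0^{\hat q}\big(L(y^T)-L(y^\infty)\big)dq\geqslant\delta\int_0^{\hat q}\big(\kappa(y^T)-\kappa(y^\infty)\big)dq=O(\delta^2).
\]
On $[\hat q,Q]$, we have $\kappa_y(y^T)=1/h$ and $\kappa_y(y^\infty)=1/\bar\phi$. Uniformly on this interval,
\[
 \Delta\sim-\frac{\delta}{\bar\phi^2\kappa_{yy}(y^\infty)},\qquad L(y^T)-L(y^\infty)\sim-\frac{\bar\phi}2\kappa_{yy}(y^\infty)\Delta^2,\qquad \kappa(y^T)-\kappa(y^\infty)\sim\frac\Delta{\bar\phi}.
\]
As $(y^\infty,z)\to(\bar y,1)$, the first term of \eqref{eq:split} is equivalent to $-c_0Q\delta^2/2$. The two trajectories have the same duration, so we also get
\[
 \int_{Q'}^Q\kappa(y^\infty)\,dq=\int_0^Q\big(\kappa(y^\infty)-\kappa(y^T)\big)dq\sim c_0Q\delta .
\]
Since $\kappa>1/u_{\max}$ and $Q\delta\to0$, this implies $Q-Q'\to0$.

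Now $L=\kappa\,(r-\bar\phi)$, and $r_y(\bar y,1)=0$ gives $r(\gamma_{\bar\phi}(z),z)-\bar\phi\sim\rho'(1)(z-1)$ as $z\to1$. Hence $r(y^\infty)-\bar\phi\sim\delta$ between $Q'$ and $Q$, and the second term of \eqref{eq:split} is equivalent to $c_0Q\delta^2$. The loss is therefore equivalent to $c_0Q\delta^2/2$. Substituting $Q=\bar u(T-\tau)+o(1)$ gives the formula, and then $V_T-\bar\phi T\to B$.

(iii) If $q(\cdot)$ is bounded under $u$, then so is $J_T(u)$, and the loss tends to infinity. Otherwise the path $y$ of $u$ is defined on $[0,\infty)$ and differs from $y^\infty$ on an interval. By \eqref{eq:gap} and the strict convexity of $\kappa$, the quantity $J_T(u)-\bar\phi T=\int_0^{q(T)}L(y)\,dq$ has an upper limit strictly smaller than $B$.
\end{proof}

In particular, $J_T(u^\infty)>J_T(u)$ for every other control $u$ and all large $T$. Thus $u^\infty$ is the unique overtaking optimal control, in the terminology of \cite{CHL91}. The average criterion, in contrast, is maximized by every control that converges to the best steady state \cite{HRR19}.

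\section{Application to the Usual Growth Functions}
\label{secappli}

We start with the Contois function. Following \cite{HRR19}, let $\psi_{s^*}$ be the feedback that drives the substrate to $s^*$ with $u=0$ or $u=u_{\max}$ and then keeps it there. Let also $\bar s(z)=s_{in}-\bar y(z)$. The feedbacks $\psi_{\bar s(z_1)}$ were proposed in \cite{HRR19} as sub-optimal controls. It turns out that one of them is always optimal.

\begin{proposition}
For a Contois function, under Assumption \ref{as:umax}, and for every $T>0$, there is exactly one $z_1$ such that $\psi_{\bar s(z_1)}$ yields $z(T)=z_1$. This feedback gives the optimal control. Moreover, $\psi_{\bar s(1)}$ gives the control $u^\infty$.
\end{proposition}

\begin{proof}
Here $\kappa_y=bs_{in}/s^2$, so $\Sigma_h$ is the line $s=\sqrt{hbs_{in}}$. For $h=\rho(z_1)$ it is the line $s=\bar s(z_1)$, and $\Psi_h=\psi_{\bar s(z_1)}$. This gives the last claim.

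If the optimal trajectory has a singular arc, \eqref{eq:eta} shows that its level is $\bar s(z(T))$. If it is a single feeding or batch arc, \eqref{eq:eta} shows that $s$ moves towards $\bar s(z(T))$ without passing it. In both cases it is generated by $\psi_{\bar s(z(T))}$.

Conversely, suppose that $\psi_{\bar s(z_1)}$ yields $z(T)=z_1$, and put $h=r(T)$. By \eqref{eq:eta} at time $T$ and the monotonicity of $s(\cdot)$, its trajectory is an $h$-trajectory. It is thus the optimal one, which determines $z_1$.
\end{proof}

For the Monod and Haldane functions, $\theta(s)=a+b/s+cs$ with $a,b>0$, and $c=0$ or $c>0$ respectively. Then $\theta''=2b/s^3$ is positive and decreasing. Where $\theta'<0$, we have $\theta\theta''\geqslant2b^2/s^4\geqslant2\theta'^2$, that is $\mu''\leqslant0$. These functions are therefore of type (S), and $\Sigma_h$ is the curve
\[
 s=\sqrt{\frac{hb}{z+hc}} .
\]
For the Monod function, $u^\infty$ eventually follows the simple rule $s=\bar s/\sqrt z$. For both functions, when $z_0\neq1$, the substrate is not constant on the singular arc. By Proposition \ref{prop:sharp}(iii), the loss of $\psi_{\bar s}$ then does not tend to zero.

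Our last result shows that all three arcs are needed during start-up.

\begin{proposition}
Let $\mu$ be a Monod function, $u_{\max}>\hat\mu$ and $s_0\in(0,s_{in})$. If $x_0$ is small enough, then for all large $T$ the optimal control satisfies $0<t_1<t_2<T$. In particular, no bang--singular control is optimal.
\end{proposition}

\begin{proof}
We have $\bar\phi b=\bar s^2$. By Proposition \ref{prop:sharp}(i), it is enough to consider $\Psi_h$ for $h$ in a compact neighborhood of $\bar\phi$ on which $0<hb<s_{in}^2$.

Let $K=hby_0/s_{in}^2$. On the batch trajectory issued from the initial state, $h\kappa_y\geqslant K/(x_0+w-y_0)$. Hence $I(y_0+d)\leqslant d-K\ln(1+d/x_0)$. When $K\ln(1+s_{in}/x_0)>s_{in}$, this convex function of $d$ is negative on $(0,s_{in}]$, and $K>x_0$. For small $x_0$, the initial state is thus in $R_h$ and $t_1>0$.

On $\Sigma_h$ we have $z=hb/s^2\geqslant hb/s_{in}^2$. By \eqref{eq:usS}, $u_s\geqslant0$ means $1-hb/s^2\leqslant2hby/s^3$, which fails for small $y$. So singular arcs satisfy $x\geqslant x_*$, for some $x_*>0$ independent of $h$ and $x_0$. As $x$ decreases on the feeding arc, $x_0<x_*$ implies $t_2>t_1$.
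\end{proof}

\section{Conclusions}

Under Assumptions \ref{as:mu}--\ref{as:extra}, the finite horizon biogas problem has a single extremal, made of at most three explicit arcs. When the horizon is unknown, the feedback $\Psi_{\bar\phi}$ is the natural choice: under Assumptions \ref{as:mu} and \ref{as:umax}, it generates the only control whose loss vanishes as the horizon grows. This loss is of exact order $Te^{-2\bar uT}$ when $z_0\neq1$.

One case within Assumptions \ref{as:mu} and \ref{as:umax} is not settled here. For a function of type (S) other than Monod, with $z_0>2$ and $\hat\mu z_0<u_{\max}\leqslant\hat\mu(3z_0-1)/2$, we have determined the optimal control only for long horizons. For shorter ones, our estimates do not prevent the singular control from exceeding $u_{\max}$.

\end{document}
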